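# THE CROUZEIX–FERLAND CRITERION IN UPPER DINI DERIVATIVES FAILS FOR RADIALLY CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ginchev and Ivanov characterized pseudoconvexity among the radially upper semicontinuous functions with $f'_+(x;u)+f'_+(x;-u)\ge 0$. They impose at every point a second-order inequality for upper Dini derivatives and a condition on the values of $f$. For $C^2$ functions, Crouzeix and Ferland need a condition on values only at stationary points. We show how far this improvement extends. On an algebraically open convex subset of any real linear space, and under the same first-order inequality, stationary points suffice whenever $f(x+tu)-f(x)=O(\omega(t))$ for one modulus $\omega$, however weak, with constants depending on $x$ and $u$. Radial continuity alone is not enough. We construct a radially continuous function on the plane which has no stationary points, satisfies the first-order inequality, the second-order inequality and its analogues of all orders, and is not even quasiconvex.

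2020 *Mathematics Subject Classification.* 26B25, 49J52, 26B05, 26A27.

*Key words and phrases.* Pseudoconvex function, Dini derivatives, stationary point, Crouzeix–Ferland criterion, functions continuous on lines.

## 1. Introduction

Throughout, $\mathbf E$ is a real linear space, $X\subset\mathbf E$ is a nonempty convex set, and $f\colon X\to\mathbb R$. We assume that $X$ is *algebraically open*, that is, it meets every line in an open interval, possibly empty. For $x\in X$ and $u\in\mathbf E$ the *upper Dini derivatives* of first and second order are

$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)}{t},\qquad f''_+(x;u)=\limsup_{t\downarrow0}\frac{2\,(f(x+tu)-f(x)-tf'_+(x;u))}{t^2}.$$

The second is defined only when the first is finite. A point $x$ is *stationary* if $f'_+(x;u)\ge0$ for every $u$. The function is *pseudoconvex* if $f(z)<f(x)$ implies $f'_+(x;z-x)<0$, and *quasiconvex* if its sublevel sets are convex.

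We call $f$ *radially continuous* if its restrictions to segments are continuous, and *radially u.s.c.* if they are upper semicontinuous. A *gauge* is a continuous, strictly increasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We call $f$ *radially $\omega$-continuous* if $f(x+tu)-f(x)=O(\omega(t))$ as $t\downarrow 0$ for each $x$ and $u$. No uniformity in $x$ or $u$ is required. These notions use no topology on $\mathbf E$, and even on $\mathbb R^2$ they do not imply joint continuity.

There are two classical second-order tests for pseudoconvexity of a $C^2$ function on an open convex subset of $\mathbb R^n$. Both require the Hessian to be positive semidefinite on the orthogonal complement of the gradient. Diewert, Avriel, Zang [5] add a local minimum condition along every line on which the first two derivatives vanish. Crouzeix, Ferland [4] require a local minimum only where the gradient vanishes. In particular, nothing has to be added if there are no stationary points (Crouzeix [3]). Smoothness has been relaxed in various ways by Hosoya [7], Khanh, Phat [9] and Barron, Goebel, Jensen [1], always for functions that are at least jointly upper semicontinuous.

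Ginchev, Ivanov [6] carried the first test over to radially u.s.c. functions. They pointed out that one of their conditions involves the values of $f$ as well as its derivatives, and showed by a polynomial in one variable that it cannot be omitted. That polynomial violates the condition only at stationary points. This leaves open whether their theorem can be improved to the form of Crouzeix and Ferland.

In Section 2 we prove that it can for radially $\omega$-continuous functions, whatever the gauge. Our main result, in Section 3, is that it cannot for radially continuous functions, even if the corresponding sign conditions of all higher orders are added.

## 2. Functions with a radial modulus of continuity

We use four conditions from [6] and keep their labels.

| | | |
|---|---|---|
| $(C_1)$ | $f'_+(x;u)+f'_+(x;-u)\ge0$ | unless the two terms are opposite infinities; |
| $(C_5)$ | $f'_+(x;u)=0$ | implies $f(x+tu)\ge f(x)$ for all small $t>0$; |
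| $(C_7)$ | $f'_+(x;u)=0$ | implies $f''_+(x;u)\ge0$; |
| $(C_8)$ | $f'_+(x;u)=f''_+(x;u)=0$ | implies $f(x+tu)\ge f(x)$ for all small $t>0$. |

Under $(C_1)$, if both $f'_+(x;\pm u)$ are nonpositive, then both vanish.

By [6, Theorem 3.1], a radially u.s.c. function satisfying $(C_1)$ for all $x,u$ is pseudoconvex if and only if $(C_7)$ and $(C_8)$ hold for all $x,u$. The next theorem restricts $(C_8)$ to stationary points.

**Theorem 2.1.** *Let $f$ be radially $\omega$-continuous on the algebraically open convex set $X$ for some gauge $\omega$, and let $(C_1)$ hold for all $x\in X$, $u\in\mathbf E$. Then $f$ is pseudoconvex if and only if*

- (i) *$(C_7)$ holds for all $x\in X$, $u\in\mathbf E$, and*
- (ii) *$(C_8)$ holds for all stationary points $x$ and all $u\in\mathbf E$.*

The proof rests on two lemmas.

**Lemma 2.1.** *Let $f$ be radially continuous and satisfy $(C_1)$ and $(C_7)$ everywhere. Let $\Delta\subset X$ be a nondegenerate triangle with vertices $a,b,c$, and let $f|_\Delta$ be u.s.c. except possibly at the vertices. Then*
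$$f\le M:=\max_{[a,b]\cup[a,c]}f\quad\text{on }\Delta .$$

*Proof.* Assume first that $f|_\Delta$ is u.s.c. everywhere. Take affine coordinates $(s,y)$ with $a=(0,0)$, $b=(-1,1)$, $c=(1,1)$. Suppose that $f(z)>M$ at some $z=(s_0,y_0)\in\Delta$. By radial continuity we may assume $y_0<1$. Choose $\kappa>0$ and $r$ with $y_0<r<1-\kappa$, and put $\psi=y-\kappa s^2$. Then $\psi(z)<r$, while $\psi>r$ on $[b,c]$.

For small $\varepsilon>0$ the function $f-\varepsilon/(r-\psi)$ exceeds $M$ at $z$. On $\Delta\cap\{\psi<r\}$ it is u.s.c. and tends to $-\infty$ as $\psi\uparrow r$. It therefore has a maximizer $x=(s,y)$. Since $f(x)>M$, the point $x$ is interior to $\Delta$. For $u=(1,2\kappa s)$ we have $\psi(x+tu)=\psi(x)-\kappa t^2$. Hence there is $\gamma>0$ such that
$$f(x+tu)\le f(x)-\gamma t^2\quad\text{for small }|t|.$$
Now $(C_1)$ gives $f'_+(x;u)=0$, and $f''_+(x;u)\le-2\gamma$ contradicts $(C_7)$.

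It remains to show that $f|_\Delta$ is automatically u.s.c. at a vertex, say $a$. Let $\lambda>f(a)$ and $d\in[b,c]$. Choose $d'\in(a,d)$ with $f<\lambda$ on $[a,d']$. In the section of $\Delta$ through $d'$ parallel to $[b,c]$, choose a closed segment $J$ which is a relative neighbourhood of $d'$ and on which $f<\lambda$.

Let $a'\in(a,d')$ and let $d''\ne d'$ be an endpoint of $J$. The first part, applied to the sides $[d',a']$ and $[d',d'']$, gives $f\le\lambda$ on the triangle $d'a'd''$. Letting $a'\to a$ and using radial continuity, we get $f\le\lambda$ on $\operatorname{conv}(\{a\}\cup J)$. As $[b,c]$ is compact, finitely many of these sets cover a neighbourhood of $a$ in $\Delta$. □

**Lemma 2.2.** *If $f$ is radially $\omega$-continuous and satisfies $(C_1)$ and $(C_7)$ everywhere, then its restriction to every plane section $U$ of $X$ is u.s.c.*

*Proof.* Identify the plane with $\mathbb R^2$, with basis $e_1,e_2$. The set $U$ is open. Let $N$ be the closure in $U$ of the set of points at which $f|_U$ is not u.s.c., and suppose $N\ne\emptyset$. Take a closed square $Q$ whose interior meets $N$, and $r>0$, such that $Q+[-r,r]^2\subset U$. Then $Q$ is the union of the sets
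$$E_m=\{x\in Q:\ |f(x+te_i)-f(x)|\le m\,\omega(|t|)\ \text{ for }|t|<r,\ i=1,2\},\qquad m\in\mathbb N.$$

These sets are closed. Indeed, if $E_m\ni(s_k,y_k)\to(s,y)$ and $|t|<r$, then for large $k$
$$|f(s+t,y_k)-f(s,y_k)|\le m\,\omega(|s+t-s_k|)+m\,\omega(|s-s_k|).$$
We pass to the limit by continuity on vertical lines. The case $i=2$ is symmetric.

By Baire's theorem there are $m$ and an open set $Q'\subset Q$ with $\emptyset\ne N\cap Q'\subset E_m$. Some point of $Q'$, which we take as the origin, is a point where $f|_U$ is not u.s.c. Let $\lambda>f(0)$ be arbitrary. Choose $\delta\in(0,r/2)$ with $[-\delta,\delta]^2\subset Q'$ and $3m\,\omega(2\delta)<\lambda-f(0)$.

By a *chord* we mean a horizontal or vertical section of $[-\delta,\delta]^2$ that meets $N$. Each chord contains a point of $E_m$ and crosses a coordinate axis, and $0\in E_m$. Three applications of the inequality defining $E_m$ show that $f<\lambda$ on every chord.

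We claim that $f(z)\le\lambda$ for all $z\in(-\delta/2,\delta/2)^2$. We may assume that $z$ lies in the first quadrant and on no chord. The union of the chords is closed and contains the two axes of the square. Hence the component of $z$ in the complement of this union in $(-\delta,\delta)^2$ is a rectangle $(s_1,s_2)\times(y_1,y_2)$ with $s_1,y_1\ge0$. Its closure meets $N$ at most in the vertices, and its left and lower sides lie on chords.

By Lemma 2.1, $f\le\lambda$ on the triangle spanned by these two sides. If $s_2=y_2=\delta$, this triangle contains $z$. Otherwise the right or the upper side also lies on a chord. Lemma 2.1, applied to that side and the hypotenuse, then gives $f\le\lambda$ on the rest of the rectangle.

This proves the claim. So $f|_U$ is u.s.c. at the origin, a contradiction. □

*Proof of Theorem 2.1.* If $f$ is pseudoconvex and $f'_+(x;u)=0$, then $f(x+tu)\ge f(x)$ whenever $t>0$ and $x+tu\in X$. This gives (i) and (ii).

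Conversely, assume (i) and (ii). They exclude the following situation:
$$x\text{ is stationary and }f(x+tu)<f(x)\text{ for some }u\text{ and all small }t>0. \tag{2.1}$$
Indeed, (2.1) gives $f'_+(x;u)=0$, then $f''_+(x;u)=0$ by $(C_7)$, and so contradicts $(C_8)$.

We first prove quasiconvexity. Suppose that $M=\max_{[a,b]}f$ exceeds $f(a)$ and $f(b)$, and let $x$ be the maximizer nearest to $b$. If $u$ is not parallel to $b-a$, choose $\delta>0$ with $f<M$ on $[a,a+\delta u]\subset X$. By the two lemmas, $f\le M$ on the triangle with vertices $a,b,a+\delta u$. This triangle contains $x+tu$ for small $t>0$, so $f'_+(x;u)\le0$. The same inequality is clear if $u$ is parallel to $b-a$. By $(C_1)$ the point $x$ is stationary, and we are in situation (2.1). Hence $f$ is quasiconvex.

Now suppose that $f(z)<f(x_0)$ and $f'_+(x_0;z-x_0)\ge0$. Let $x$ be the point of $[x_0,z]$ nearest to $z$ with $f(x)=f(x_0)$. By quasiconvexity, $f$ is constant on $[x_0,x]$ and $f<f(x)$ on $(x,z]$. We have $f'_+(x;z-x)\ge0$, by assumption if $x=x_0$ and by $(C_1)$ otherwise.

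As (2.1) is excluded, $x$ is not stationary. Thus there is $u$ with $f(x+tu)\le f(x)-t$ for small $t>0$. Choose $\delta>0$ such that $z'=z-\delta u\in X$ and $f(z')<f(x)$. Since
$$x+t(z-x)=tz'+(1-t)\Big(x+\frac{t\delta}{1-t}\,u\Big),$$
quasiconvexity yields $f'_+(x;z-x)\le-\delta$, a contradiction. □

With $\omega(t)=t$, the theorem covers all Gâteaux differentiable functions, continuous or not. With $\omega(t)=1/\log(1/t)$ near $0$, it covers the functions satisfying $(C_1)$ that are pointwise Hölder along lines, with exponents depending on the point and the direction.

The closest earlier result is that of Barron, Goebel, Jensen [1], who derive quasiconvexity of jointly u.s.c. functions without local maxima from a second-order inequality in the viscosity sense. The first part of the proof of Lemma 2.1 is a test function argument of the same kind. The new point is Lemma 2.2, which obtains joint semicontinuity from information on lines. Its use of Baire's theorem follows the classical theory of separately continuous functions, see [2]. The last step in the proof of Theorem 2.1 is the argument behind a result of Komlosi [10]; compare [8, Lemma 4].

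## 3. A radially continuous counterexample

The following theorem shows that the modulus in Theorem 2.1 cannot be dropped.

**Theorem 3.1.** *For every gauge $\omega$ there is a radially continuous, lower semicontinuous function $f\colon\mathbb R^2\to\mathbb R$ such that*

- (i) *$f$ has no stationary points;*
- (ii) *$(C_1)$ holds for all $x,u$;*
- (iii) *if $|v|=1$ and $f'_+(x;v)=0$, then there are arbitrarily small $t>0$ with $f(x+tv)>f(x)-\omega(t)$;*
- (iv) *$f$ is neither quasiconvex nor pseudoconvex.*

*In particular, if $\omega(t)=o(t^2)$, then $(C_7)$ holds for all $x,u$.*

We start from a smooth function which is not quasiconvex and repeatedly raise it on thin crescents. After each step, a point either satisfies $(C_1)$ and $(C_5)$ for good, or it has points of almost the same or greater height nearby, in nearly all directions on one side of a descent direction. The two sides are treated alternately. The main difficulty is to keep a direction of descent at every point, in particular on top of the crescents.

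Call $g\colon\mathbb R^2\to\mathbb R$ *admissible* if it is locally bounded, lower semicontinuous (l.s.c.) and radially continuous. Call $x$ *regular* for $g$ if $x$ is not stationary and, for all $u$, the derivative $g'_+(x;u)$ is finite and $(C_1)$, $(C_5)$ hold. Regularity is affinely invariant and depends only on the germs of $g$ on the lines through $x$. We use three elementary rules.

- **(R1)** If $x$ is regular for $g$ and $0\le q(z)\le \mathrm{const}\cdot|z-x|^2$, then $x$ is regular for $g+q$.
- **(R2)** Let $g$ be the maximum of finitely many radially continuous functions. Then $g'_+(x;u)$ is the maximum of the derivatives of those which equal $g$ at $x$. If $x$ is regular for each of these and is not stationary for $g$, then $x$ is regular for $g$.
- **(R3)** The point $x$ is regular if $g$ is $C^2$ near $x$, $\nabla g(x)\ne0$ and $\langle\nabla^2g(x)v,v\rangle>0$ for the unit vectors $v\perp\nabla g(x)$. It is also regular if $g=g(s,y)$ is $C^1$ near $x$, $\partial_sg(x)<0$, and the level curve through $x$ is locally a graph $s=\gamma(y)$ with $\gamma$ convex.

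For $|y|<1$ put $\rho(y)=1-y^2$ and $\tau(s,y)=(s-y^2)/\rho(y)^2$. Let $e_\pm=(1,\pm1)$. Our model crescent is the compact set
$$\Lambda=\{(s,y):|y|<1,\ |\tau|\le\tfrac14\}\cup\{e_+,e_-\}\subset[-1,1]^2 .$$
Its level curves $s=y^2+\tau\rho^2$ have slopes $ds/dy=2y(1-2\tau\rho)\in[-2,2]$. On $\Lambda\setminus\{e_\pm\}$ we have
$$s<1,\qquad 0<s-(2y-1)<2(1-y)^2 . \tag{3.1}$$
Thus $e_+$ is an isolated point of the intersection of $\Lambda$ with any line through $e_+$. By symmetry the same holds for $e_-$. Using a curved cusp in this way is the classical device for producing discontinuous functions that are continuous on all lines, see [2].

**Lemma 3.1.** *Let $0<\eta<1<A$ and let $\omega_1$ be a gauge. There are an admissible function $G\colon\mathbb R^2\to[-A,\eta]$, equal to $-A$ outside $\Lambda$ and at $e_\pm$, a continuous function $\Gamma\colon(-1,1)\to[0,1]$, and a subset $\Pi$ of the curve $s=\Gamma(y)$ accumulating only at $e_\pm$, with the following properties. Here $D=\{(s,y):|y|<1,\ s>\Gamma(y)\}$.*

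- (a) *$G$ is continuous outside $\Pi\cup\{e_\pm\}$, and $G>0$ on the curve $s=\Gamma(y)$.*
- (b) *The points of $\Pi$, and the points of $D$ where $G>-A$, are regular for $G$.*
- (c) *Suppose that $x\notin D\cup\Pi\cup\{e_\pm\}$, or that $x\in D$ and $G(x)\le-\eta$. Then there is $u=(u_1,-1)$ with $|u_1|\le4$ such that*
$$G(x'+tu')\le\max\{G(x')-3t,\,-A\}\quad\text{for all }t\ge0\text{ and all }(x',u')\text{ near }(x,u). \tag{3.2}$$
- (d) *If $x\notin D$, $G(x)>-A$ and $v=(1,\kappa)$ with $|\kappa|\le\frac14$, then $G(x+tv)>G(x)-\omega_1(t)$ for some $t\in(0,1)$.*

*Proof.* The function will consist of a slope on $D$ with convex level curves, very flat near its upper edge, and a chain of thin overlapping blades covering that edge.

*The slope.* Choose a $C^1$ function $\beta$ on $[0,\infty)$ with $\beta(0)=0$, $\beta'>0$ on $(0,\infty)$, and
$$\beta(t)<\tfrac12\omega_1(t^3)\ \text{ on }(0,\tfrac18],\qquad\beta(\tfrac15)<\eta,\qquad\beta'\ge4\ \text{ on }[\tfrac15,\infty),\qquad\beta(\tfrac14)>A.$$
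Put $\theta(y)=(\rho(y)/8)^3$ and $\zeta=\min\{\theta/5,\ \omega_1(\theta)/2,\ \eta\}$. Choose an increasing sequence $(y_j)_{j\in\mathbb Z}$, tending to $\pm1$ as $j\to\pm\infty$, so fine that the lengths $\ell_j=y_{j+1}-y_j$ satisfy $5\ell_j<\zeta$ on $[y_{j-1},y_{j+1}]$. Set
$$m_j=2y_j,\qquad a_j=y_j-\tfrac14\min\{\ell_{j-1},\ell_j\},\qquad\varphi_j(y)=y^2+\tfrac12(y-y_j)(y_{j+1}-y).$$
Then $\varphi_j''=1$ and
$$m_j+\ell_j/4\le\varphi_j'\le m_{j+1}-\ell_j/2\quad\text{on }[a_j,y_{j+1}]. \tag{3.3}$$
Let $\Gamma=\varphi_j$ on $[y_j,y_{j+1}]$. This function is 2-Lipschitz, $0\le\Gamma(y)-y^2<\zeta(y)$, and $\varphi_j\le\Gamma$ on $[a_j,y_{j+1}]$. Define $B=\max\{-A,-\beta(\tau)\}$ on $D$ and $B=-A$ elsewhere.

*The blades.* Take a smooth function $h_j$ on $[a_j,y_{j+1}]$ with $h_j'\ge4$, $h_j(a_j)<-A$, and $h_j(y)=\ell_j+4(y-y_j)$ for $y\ge y_j$. For parameters $\delta_j>0$ and $z_j\in(a_{j+1},y_{j+1})$ put
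$$T_j(s,y)=\max\Big\{-A,\ h_j(y)-\frac{|s-\varphi_j(y)|}{\delta_j(z_j-y)^2}\Big\}\quad\text{if }a_j<y<z_j,$$
and $T_j=-A$ otherwise. This function is continuous except at its tip $p_j=(\varphi_j(z_j),z_j)$. On the closure $S_j$ of $\{T_j>-A\}$ we have
$$a_j<y\le z_j,\qquad|s-\varphi_j(y)|\le(A+1)\delta_j(z_j-y)^2 .$$
The *right* and *left flanks* are the parts of $\{T_j>-A\}$ with $s>\varphi_j(y)$ and $s<\varphi_j(y)$, respectively. On them the level curves $T_j=\lambda$ are given by
$$s=\gamma(y)=\varphi_j(y)\pm\delta_j(z_j-y)^2(h_j(y)-\lambda).$$
As $\delta_j\to0$, these functions tend to $\varphi_j$ in $C^2$, uniformly in $z_j$ and $\lambda\in[-A,1]$. We can therefore fix $\delta_j$, independently of $z_j$, such that
$$(A+1)\delta_j<\tfrac12,\qquad\delta_j\le\ell_j/40,\qquad\gamma''>0,\qquad m_j+\ell_j/5\le\gamma'\le m_{j+1}-\ell_j/5 . \tag{3.4}$$
It follows that
$$|s-y^2|<\zeta(y)\quad\text{and}\quad T_j<\zeta(y)\qquad\text{on }S_j. \tag{3.5}$$
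In particular $|\tau|<\frac15$ on $S_j$, as on the curve $s=\Gamma(y)$. The tangent to $\varphi_j$ at $z_j$ differs from $\varphi_j$ by $\frac12(z_j-y)^2$. So the first inequality in (3.4) also shows that $T_j=-A$ near $p_j$ on each line through $p_j$.

Next choose $z_j$ so close to $y_{j+1}$ that
$$T_{j+1}(\varphi_j(y),y)>0\quad\text{for }z_j\le y\le y_{j+1}. \tag{3.6}$$
This can be done independently of $z_{j+1}$. Indeed, $z_{j+1}-y\ge\frac34\ell_{j+1}$ there, while $\varphi_j(y)-\varphi_{j+1}(y)\to0$ and $h_{j+1}(y)\to\ell_{j+1}$ as $y\to y_{j+1}$. Finally put
$$G=\max\{B,\ \sup_jT_j\},\qquad\Pi=\{p_j:j\in\mathbb Z\}.$$

(a) The sets $S_j$ form a locally finite family in the strip $|y|<1$. At each point of the curve $s=\Gamma(y)$ some blade is continuous and positive: it is $T_j$ if $y_j\le y<z_j$, and $T_{j+1}$ if $z_j\le y\le y_{j+1}$. Since $B\le0$, we have $G=\sup_jT_j$ near this curve. This proves (a). The behaviour of lines through $p_j$ and $e_\pm$ noted above gives radial continuity. Lower semicontinuity follows because $T_j(p_j)=G(e_\pm)=-A$. Hence $G$ is admissible.

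(b) The set $D$ meets $\{T_j>-A\}$ only in the right flank. So each of the functions $B,T_j$ which exceeds $-A$ at a point of $D$ is $C^1$ near that point, has $\partial_s<0$ and has convex level curves. Rules (R3) and (R2) apply. The tip $p_j$ lies in the right flank of $T_{j+1}$ by (3.6), and $G=T_{j+1}$ near $p_j$ on each line through it. Hence $p_j$ is regular too.

(c) Write $x=(s,y)$. We repeatedly use the fact that if a closed ray misses a compact set, so do all nearby rays.

*Case 1: $|y|\ge1$.* Take $u=(4,-1)$ if $s\ge1$ and $u=(-4,-1)$ if $s<1$. The ray from $x$ misses $\Lambda$. This is clear for $y\le-1$ and follows from (3.1) for $y\ge1$. So (3.2) holds.

*Case 2: $x\in D$ and $G(x)\le-\eta$.* Then $\tau(x)>\frac15$. Take $u=(4,-1)$. By the bound on the slopes of the level curves, $\tau$ has derivative at least $1$ in all directions near $u$ wherever $0\le\tau\le\frac14$. Along a nearby ray, as long as it stays in the strip, $\tau$ thus increases at rate at least $1$ until it reaches $\frac14$, and it never returns below $\frac14$. This part of the ray lies in $D$ and misses all $S_j$. Now (3.2) follows from $\beta'\ge4$ on $[\frac15,\infty)$.

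*Case 3: $|y|<1$, $s\le\Gamma(y)$ and $x\notin\Pi$.* We take $u=(-m,-1)$, with $m$ specified below, and denote by $R$ the closed ray from $x$ in direction $u$. Say that $T_i$ *falls* if (3.2) holds with $T_i$ in place of $G$.

On the flanks, the derivative of $T_i$ in direction $(-m',-1)$ is $(\gamma'-m')\,\partial_sT_i$, and $|\partial_sT_i|\ge1/\delta_i$. By (3.4), this derivative is at most $-4$ on the right flank if $m'\le m_i+\ell_i/10$, and on the left flank if $m'\ge m_{i+1}-\ell_i/10$. Consequently $T_i$ falls if $R$ misses $S_i$, and also in each of the following situations:

- (L) $m\ge m_{i+1}$, and $R\cap S_i$ lies strictly to the left of the curve $\varphi_i$;
- (R) $m\le m_i$, and $R\cap S_i$ lies strictly to the right of the curve $\varphi_i$.

Let $j$ be the largest index with $a_j<y<y_{j+1}$ and $s\le\varphi_j(y)$. It exists because $s\le\Gamma(y)$. Call $x$ a *crest point* if $s=\varphi_j(y)$ and $y<z_j$. Put $m=\varphi_j'(y)$ for a crest point and $m=m_{j+1}$ otherwise. The ray $R$ is the graph of $\sigma(r)=s-m(y-r)$, $r\le y$. Since $m\ge\varphi_j'(y)$, we have $\sigma(r)<\varphi_j(r)$ for $r<y$.

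Consider the affine function $L(r)=r^2-(y_j-r)^2$, of slope $m_j$. With $y_*=\min\{y,y_j\}$ and $d=y_j-y_*\le\ell_j/4$, we have
$$\varphi_j(y_*)-L(y_*)=\tfrac12d(d-\ell_j)\le0.$$
As $m>m_j$, it follows that $\sigma(r)\le L(r)$ for $r\le y_*$. Moreover $L(r)<r^2$ for $r<y_j$. Hence $R$ misses $D\cup\{e_\pm\}$.

We check that all blades fall.

Let $i<j$. Then $L<\varphi_i$ on $(a_i,z_i]$. For $r\ge y_i$ this follows from $\varphi_i(r)\ge r^2$, and for $r<y_i$ from $\frac12(y_i-r)(y_{i+1}-r)<(y_j-r)^2$. So (L) applies.

If $i>j+1$, or if $i=j+1$ and $y\le a_{j+1}$, then $R$ misses $S_i$. If $y>a_{j+1}$, the choice of $j$ gives $s>\varphi_{j+1}(y)$. Since $m\le m_{j+1}<\varphi_{j+1}'$ on $[a_{j+1},y]$ by (3.3), situation (R) applies to $T_{j+1}$.

If $x$ is not a crest point, then (L) applies to $T_j$, because $x\ne p_j$. Let $x$ be a crest point. The smooth function $\xi=(s-\varphi_j(y))/(\delta_j(z_j-y)^2)$ vanishes at $x$ together with its derivative in direction $u$. So there is $t_0>0$ such that, for $(x',u')$ near $(x,u)$,
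$$|\xi(x')|\le t_0/2,\qquad|\xi(x'+tu')-\xi(x')|\le t/2\quad(0\le t\le t_0).$$
Along such a ray, while its second coordinate exceeds $a_j$, the term $-|\xi|$ therefore gains at most $t/2$ in time $t$. The term $h_j$ loses at least $7t/2$. Thus $T_j$ falls.

Finally, the closure of $\{B>\sup_iT_i\}$ is a compact subset of $D\cup\{e_\pm\}$. The rays near $R$ miss it, and they also miss fixed neighbourhoods of $e_\pm$. On them $G$ is the maximum of a fixed finite family of blades, each of which falls. This gives (3.2).

(d) Here $x=(s,y)\in S_j$ and $G(x)=T_j(x)$ for some $j$. Take $t=\theta(y)$ and write $x+tv=(s',y')$. Then $|y'-y|\le t/4$, $|y'|<1$ and $\rho(y')\ge\rho(y)/2$. By (3.5),
$$s'-\Gamma(y')>t/2-2\zeta(y)>0,\qquad s'-y'^2\le2t .$$
So $x+tv\in D$ and $\tau(x+tv)\le8t/\rho(y)^2\le t^{1/3}\le\frac18$. Therefore
$$G(x+tv)\ge-\beta(t^{1/3})>-\tfrac12\omega_1(t)\ge\zeta(y)-\omega_1(t)>G(x)-\omega_1(t).\qquad\square$$

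We now set up the induction. A vector $w$ is a *$c$-descent direction* of $g$ at $x$ if
$$g(x'+tw')\le g(x')-ct\quad\text{for all }t\in[0,1]\text{ and all }(x',w')\text{ near }(x,w).$$
A *patch* is a quadruple $(F,O,w,c)$, where $F$ is admissible, $O$ is a nonempty bounded open set, $0<|w|<2$ and $0<c\le3$, such that

- $F$ is $C^\infty$ in a neighbourhood of $\overline O$;
- $w$ is a $c$-descent direction of $F$ at each point of $\overline O$;
- the points of $O$ which are not regular for $F$ lie in a compact subset of $O$.

We write $d_O(x)=\min\{1,\operatorname{dist}(x,\mathbb R^2\setminus O)\}$, and $U(x,r)$ for the open disc with centre $x$ and radius $r$.

**Lemma 3.2.** *Let $g$ be admissible and continuous on a bounded open set $\Omega$. Let $W\subset\{w:0<|w|<2\}$ be open, and suppose that at each point of $\Omega$ the function $g$ has a $c$-descent direction in $W$. Let $0<\varepsilon<c\le3$, and let $M\colon\Omega\to(0,\infty)$ be l.s.c. Then there are a continuous function $q$ with $0\le q\le\varepsilon d_\Omega^2$ and $q\le M$ on $\Omega$, and at most countably many patches $(g+q,O_i,w_i,c-\varepsilon)$, such that $w_i\in W$, the sets $O_i$ are pairwise disjoint, $\overline{O_i}\subset\Omega$, and all points of $\Omega\setminus\bigcup_iO_i$ are regular for $g+q$.*

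*Proof.* We may assume $\Omega\ne\emptyset$. Using a compact exhaustion, choose discs $U(x_i,3r_i)$ with closures in $\Omega$, forming a locally finite family in $\Omega$, together with open discs $W_i\subset W$ and open parallelograms $Q_i$ covering $\Omega$, such that

- $g(x+tw)\le g(x)-ct$ for $x\in U(x_i,3r_i)$, $w\in W_i$, $t\in[0,1]$;
- $\overline{Q_i}\subset U(x_i,r_i)$, and each side of $Q_i$ is parallel to a vector of $W_i$.

The function $\mu(z)=\inf_i(r_i+|z-x_i|)$ is continuous and positive on $\Omega$. Put $\nu=\min\{M,\varepsilon d_\Omega^2,\varepsilon\mu/6\}$. It is bounded away from zero on compact subsets of $\Omega$.

We first smooth $g$. Let $(\pi_k)_{k\ge1}$ be a smooth, locally finite partition of unity on $\Omega$ with compact supports. Mollifying $g$ and adding a small constant, we obtain smooth functions $g_k$ such that, on $\operatorname{supp}\pi_k$,
$$0\le g_k-g\le\nu/2,\qquad(g_k-g)|\nabla\pi_k|\le2^{-k-2}\varepsilon ,$$
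and $\langle\nabla g_k,w\rangle\le-c$ at the points of $U(x_i,2r_i)$ for $w\in W_i$. Only finitely many $i$ are involved for each $k$. Put $h=\sum\pi_kg_k$. Then $\nabla h=\sum\pi_k\nabla g_k+\sum(g_k-g)\nabla\pi_k$. Hence $g\le h\le g+\nu/2$, and $\langle\nabla h,w\rangle\le-c+\varepsilon/2$ on $U(x_i,2r_i)$ for $w\in W_i$.

Next we make the sides $\Sigma_1,\Sigma_2,\dots$ of the parallelograms regular. Let $\lambda_k$ be the signed distance to the line containing $\Sigma_k$, and let $n_k=\nabla\lambda_k$. Take smooth functions $\chi_k\ge0$, equal to $1$ near $\Sigma_k$, whose supports are compact and locally finite in $\Omega$. Put
$$q_k=\varepsilon_k\chi_k\sqrt{\lambda_k^2+\delta_k^2}.$$
The square root is convex and 1-Lipschitz. So we can fix $\varepsilon_k>0$ such that, for all $\delta_k\in(0,1]$,
$$q_k\le2^{-k-1}\nu,\qquad|\nabla q_k|\le2^{-k-2}\varepsilon,\qquad\nabla^2q_k\ge-2^{-k}I .$$
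The function $F=h+\sum q_k$ is smooth on $\Omega$, satisfies $g\le F\le g+\nu$, and
$$\langle\nabla F,w\rangle\le-c+\varepsilon\quad\text{on }U(x_i,2r_i)\text{ for }w\in W_i. \tag{3.7}$$

On $\Sigma_k$, the norm $|\nabla F|$ is bounded above, and by (3.7) the derivative of $F$ along $\Sigma_k$ is bounded away from zero. Both bounds are independent of all the $\delta$'s. Hence the unit vectors $v\perp\nabla F$ satisfy $|\langle v,n_k\rangle|\ge\kappa_k>0$ on $\Sigma_k$, with $\kappa_k$ independent of the $\delta$'s. For these vectors,
$$\langle\nabla^2F\,v,v\rangle\ge\varepsilon_k\kappa_k^2/\delta_k-\max_{\Sigma_k}\|\nabla^2h\|-1 .$$
Choose $\delta_k$ so that the right-hand side is positive. By continuity and (R3), all points in an open neighbourhood of $\bigcup_i\partial Q_i$ are regular for $F$.

Put $q=F-g$ on $\Omega$ and $q=0$ elsewhere, and write $F=g+q$ on the whole plane. Let $x\in U(x_i,r_i)$, $w\in W_i$ and $t\in(0,1]$. If $t\le r_i/2$, then (3.7) gives $F(x+tw)\le F(x)-(c-\varepsilon)t$. If $t>r_i/2$, then $\mu(x+tw)\le2r_i+2t\le6t$. Thus $q(x+tw)\le\varepsilon t$, and the same inequality follows from the one for $g$.

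It remains to take any $w_i\in W_i$ and the nonempty sets among $O_i=Q_i\setminus\bigcup_{k<i}\overline{Q_k}$. Their boundaries, as well as the set $\Omega\setminus\bigcup O_i$, lie in $\bigcup_i\partial Q_i$. □

From now on $\omega$ is the gauge of Theorem 3.1.

**Lemma 3.3.** *Let $(F,O,w,c)$ be a patch and $n\perp w$ a unit vector. Let $V$ be a nonempty compact set of unit vectors $v$ with $\langle v,n\rangle>0$, and let $0<\varepsilon<\min\{c,|w|,2-|w|\}$. Then there are an admissible function $\tilde F$ with $0\le\tilde F-F\le\varepsilon d_O^2$ and at most countably many patches $(\tilde F,O_i,w_i,c-\varepsilon)$, with pairwise disjoint sets $O_i$, $\overline{O_i}\subset O$ and $|w_i-w|<\varepsilon$, such that*

- (a) *all points of $O\setminus\bigcup_iO_i$ are regular for $\tilde F$;*
- (b) *for $x\in\overline{O_i}$ and $v\in V$ there is $t\in(0,\varepsilon)$ with $\tilde F(x+tv)>\tilde F(x)-\omega(t)$.*

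*Proof.* Put $\nu=\varepsilon d_O^2/3$ and $c_1=c-\varepsilon/2$. Let $K_0\subset O$ be a nonempty compact set containing the nonregular points of $O$, and let $K\subset O$ be a compact neighbourhood of $K_0$.

*Step 1: positions of the crescents.* Given $(x,v)\in K\times V$, take $t\in(0,\varepsilon)$ so small that $z=x+tv\in O$ and $F(x)<F(z)+\nu(z)$. Choose $H$ with $\max\{F(x),F(z)\}<H<F(z)+\nu(z)$. Then $F<H<F+\nu$ on a short segment centred at $z$ and parallel to $w$. The ray from $x$ in direction $v$ crosses this segment transversally.

By compactness we obtain finitely many segments $I_i=[x_i-b_iw,\,x_i+b_iw]\subset O$ with $0<b_i\le1$, numbers $H_i$, and compact sets $N_i$ with union $K\times V$, such that

- $F<H_i<F+\nu$ on $I_i$;
- for $(x,v)\in N_i$ we have $F(x)<H_i$, and $x+tv$ lies in the relative interior of $I_i$ for some $t\in(0,\varepsilon)$.

These properties survive small translations of the segments and small uniform changes of $F$. We may thus assume that the lines containing the segments are at mutual distance at least $4d$, for some $d>0$.

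For each endpoint $z$ of a segment with $z\in K_0$, add to $F$ the function $\varepsilon_0\chi(x)\sqrt{|x-z|^2+\delta^2}$. Here $\chi\ge0$ is a smooth cut-off equal to $1$ near $z$. The supports are taken disjoint, contained in $K$, and away from the other endpoints. The added Hessian at $z$ is $(\varepsilon_0/\delta)I$. Choose first $\varepsilon_0$ and then $\delta$ small. The resulting function $F_1$ retains the two properties above and satisfies $0\le F_1-F\le\nu$. It has the $c_1$-descent direction $w$ on $\overline O$. All endpoints of the segments, and all points of $O\setminus K$, are regular for $F_1$.

*Step 2: insertion.* Choose $\eta\in(0,1)$ such that, for all $i$,
$$F_1<H_i-\eta\quad\text{and}\quad H_i+\eta<F_1+\nu \tag{3.8}$$
on $I_i$. Choose $A>1$ such that $H_i-A<F_1$ on $O^+=O+U(0,3)$ for all $i$. For $\alpha>0$ put
$$\Phi_i(s,y)=x_i+\alpha(s-1)n-b_iyw,\qquad\Lambda_i=\Phi_i(\Lambda).$$
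The points $\Phi_i(e_\pm)$ are the endpoints of $I_i$. Fix $\alpha$ so small that the following hold for all $i$.

1. The set $\Lambda_i$ lies in $O$ and within distance $d/2$ of $I_i$, and (3.8) holds on $\Lambda_i$.
2. The vectors $w+(\alpha u_1/b_i)n$ with $|u_1|\le4$ are at distance less than $\min\{\varepsilon,d/2\}$ from $w$. They are $c_1$-descent directions of $F_1$ at all points of $O$.
3. For $v\in V$ we have $\alpha/\langle v,n\rangle<\varepsilon$. The vector $\alpha v/\langle v,n\rangle$ is the image of some $(1,\kappa)$ with $|\kappa|\le\frac14$ under the linear part of $\Phi_i$.
4. For $(x,v)\in N_i$, the ray $x+tv$ meets both $\Phi_i(\{0\}\times(-1,1))$ and $\Phi_i(\{1\}\times(-1,1))$ at times in $(0,\varepsilon)$.

Only now apply Lemma 3.1, with $\omega_1(t)=\omega(\alpha t)$. Put $G_i=H_i+G\circ\Phi_i^{-1}$. Let $g=\max\{F_1,G_i\}$ on $\Lambda_i$, and $g=F_1$ outside the crescents. On $O^+$ we have $g=\max\{F_1,\max_iG_i\}$. So $g$ is admissible and $0\le g-F_1\le\nu$. It is continuous on $O\setminus Z$, where $Z=\bigcup_i\Phi_i(\Pi\cup\{e_\pm\})$ is compact.

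*Step 3: descent.* Let $x\in O\setminus Z$, and suppose that there is no $i$ with both $x\in\Phi_i(D)$ and $G_i(x)>F_1(x)$. We claim that $g$ has a $c_1$-descent direction in $U(w,\varepsilon)$ at $x$.

Choose $i$ so that the line of $I_i$ is nearest to $x$. If $x\in\Phi_i(D)$, then $G(\Phi_i^{-1}x)\le-\eta$. This follows from (3.8) when $x\in\Lambda_i$ and is trivial otherwise. Thus Lemma 3.1(c) applies to $\Phi_i^{-1}x$ and gives a vector $(u_1,-1)$. Put $\bar w=w+(\alpha u_1/b_i)n$. Since $b_i\le1$, for $(x',w')$ near $(x,\bar w)$ and $t\in[0,1]$ we have
$$G_i(x'+tw')\le\max\{G_i(x')-3t,\ H_i-A\}.$$
By properties 1 and 2, the segment $[x',x'+w']$ misses the other crescents, and for every $k$
$$H_k-A<F_1(x'+tw')\le F_1(x')-c_1t .$$
These inequalities prove the claim.

*Step 4: the points left for later steps.* For $x\in O\setminus Z$ put
$$M(x)=\min_{v\in V}\ \sup_{0<t<\varepsilon}\big(g(x+tv)-g(x)+\omega(t)\big).$$
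The supremum is l.s.c. in $(x,v)$, so the minimum is attained and $M$ is l.s.c. Let $\Omega$ be the set of $x\in O\setminus Z$ at which $M(x)>0$ and $g$ has a $c_1$-descent direction in $U(w,\varepsilon)$. This set is open. We show that every $x\in O$ belongs to $\Omega$ or is regular for $g$.

Let $x\in Z$. Near $x$ on each line through it, $g$ coincides with $F_1$ if $x$ is an endpoint of a segment, and with $G_i$ if $x\in\Phi_i(\Pi)$. So $x$ is regular.

Now let $x\notin Z$. The inequality $G_i(x)\ge F_1(x)$ forces $G(\Phi_i^{-1}x)>-A$, so it holds for at most one $i$. There are three cases.

- *$G_i(x)\ge F_1(x)$ and $x\notin\Phi_i(D)$.* Step 3 applies. For $v\in V$, Lemma 3.1(d) and property 3 give $t\in(0,1)$ such that $t'=\alpha t/\langle v,n\rangle\in[\alpha t,\varepsilon)$ satisfies $g(x+t'v)>g(x)-\omega(\alpha t)\ge g(x)-\omega(t')$. Hence $x\in\Omega$.
- *$G_i(x)>F_1(x)$ and $x\in\Phi_i(D)$.* Then $x$ is regular by Lemma 3.1(b).
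- *All remaining points.* Here $g(x)=F_1(x)$ and Step 3 applies. If some $G_i$ equals $g$ at $x$, then $x\in\Phi_i(D)$, so $x$ is regular for $G_i$. If $x\notin K$, it follows from (R2) that $x$ is regular for $g$. If $x\in K$ and $v\in V$, choose $k$ with $(x,v)\in N_k$. By property 4, the ray $x+tv$ crosses the image under $\Phi_k$ of the curve $s=\Gamma(y)$ at a time in $(0,\varepsilon)$. At the crossing, $g>H_k>g(x)$. Hence $x\in\Omega$.

Finally apply Lemma 3.2 to $g$ and $\Omega$, with $U(w,\varepsilon)$, $c_1$, $\varepsilon/3$, $M/2$ in place of $W$, $c$, $\varepsilon$, $M$. Put $\tilde F=g+q$. Then $0\le\tilde F-F\le3\nu$, and the new descent rate exceeds $c-\varepsilon$. Assertion (a) follows from Lemma 3.2 on $\Omega$ and from (R1) on $O\setminus\Omega$. Assertion (b) follows from $q\ge0$ and $q\le M/2$ on $\Omega$. □

*Proof of Theorem 3.1.* Let $F_0(s,y)=4y+\psi(s,y)$, where $\psi$ is smooth, has compact support in $U(0,1)$, and satisfies $\psi(0)>0$ and $|\nabla\psi|\le\frac12$. Then $(F_0,U(0,1),(0,-1),3)$ is a patch. It forms generation $0$. Generation $k+1$ is obtained by applying Lemma 3.3 to each patch $(F_O,O,w_O,c_O)$ of generation $k$, with the following data.

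Let $n_O$ be the vector $w_O/|w_O|$ rotated through $+\pi/2$. Take $n=(-1)^kn_O$ and
$$V_O=\{v:|v|=1,\ \langle v,n\rangle\ge2^{-k}\}.$$
Since $F_O$ is smooth near $\overline O$, there is $t_O\in(0,2^{-k})$ such that
$$F_O(x+t_Ov)+F_O(x-t_Ov)-2F_O(x)\ge-2^{-k}t_O\qquad(x\in\overline O,\ |v|=1). \tag{3.9}$$
Choose $0<\varepsilon_O\le2^{-k-3}t_O$. If $k\ge1$ and $O'$ is the parent of $O$, require also that $\varepsilon_O\le\varepsilon_{O'}/2$ and
$$\sup_{0<t<\varepsilon_{O'}}\big(F_O(x+tv)-F_O(x)+\omega(t)\big)>2\varepsilon_O\qquad(x\in\overline O,\ v\in V_{O'}). \tag{3.10}$$
This is possible because the left-hand side is l.s.c. and, by Lemma 3.3(b), positive on the compact set $\overline O\times V_{O'}$.

Along any chain of patches the numbers $\varepsilon_O$ sum to at most $\frac14$. So we always have $\frac34\le|w_O|\le\frac54$ and $c_O\ge2$, and Lemma 3.3 is applicable. Let $q_O=\tilde F_O-F_O$ be the increment it produces, and put
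$$f=F_0+\sum_Oq_O .$$

The sets of generation $k$ are disjoint, and $0\le q_O\le2^{-k-3}d_O^2$. The sum over generation $k$ is admissible. Indeed, inside a set $O$ it equals $\tilde F_O-F_O$ with $F_O$ continuous, and at all other points it is continuous by the bound. The series over the generations converges uniformly, so $f$ is admissible.

Fix $x\in\mathbb R^2$ and write
$$f=F^x+R^x,\qquad F^x=F_0+\sum_{O\ni x}q_O,\qquad R^x=\sum_{O\not\ni x}q_O .$$
If $x\notin O$, then $d_O(z)\le|z-x|$. Hence
$$0\le R^x(z)\le\tfrac14\min\{1,|z-x|\}^2 . \tag{3.11}$$

Suppose that $x$ lies in only finitely many of the sets $O$. If it lies in none, then $F^x=F_0$ is linear near $x$. Otherwise $F^x=\tilde F_O$ for the last set $O$ containing $x$, and Lemma 3.3(a) applies. In both cases $x$ is regular for $F^x$, and by (3.11) and (R1) it is regular for $f$. This gives (i)–(iii) at $x$.

Suppose now that $x$ lies in a set $O_k$ of each generation $k$. Denote the corresponding data by $F_k,w_k,V_k,t_k,\varepsilon_k$. Then
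$$F_k\le F^x\le F_k+2\varepsilon_k,\qquad f\ge F_k,\qquad f(x)\le F_k(x)+2\varepsilon_k . \tag{3.12}$$
The vectors $w_k$ converge to some $w$ with $\frac34\le|w|\le\frac54$. For $t\in[0,1]$ we have $F_k(x+tw_k)\le F_k(x)-2t$. Since $F^x$ is l.s.c., (3.12) gives $F^x(x+tw)\le F^x(x)-2t$. By (3.11),
$$f(x+tw)\le f(x)-t\qquad(0\le t\le1). \tag{3.13}$$
So $x$ is not stationary.

By (3.9) and (3.12), for every unit vector $v$,
$$\frac{f(x+t_kv)-f(x)}{t_k}+\frac{f(x-t_kv)-f(x)}{t_k}\ge-2^{1-k}.$$
This proves $(C_1)$ at $x$. Together with (3.13), it also shows that $f'_+(x;w)<0<f'_+(x;-w)$. Thus (iii) needs to be checked only for unit vectors $v$ not parallel to $w$. Because the sides alternate, such a vector belongs to $V_k$ for infinitely many $k$. For each of these $k$, (3.10) and (3.12), used for $O_{k+1}$, give $t\in(0,\varepsilon_k)$ with
$$f(x+tv)\ge F_{k+1}(x+tv)>F_{k+1}(x)+2\varepsilon_{k+1}-\omega(t)\ge f(x)-\omega(t).$$
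This proves (iii).

Finally, $f(0,0)\ge\psi(0)>0=f(\pm1,0)$, so $f$ is not quasiconvex. Let $x$ maximize $f$ on the segment from $(-1,0)$ to $z=(1,0)$. Then $f(z)<f(x)$, while $(C_1)$ gives $f'_+(x;z-x)=0$. So $f$ is not pseudoconvex. □

If the upper Dini derivatives of orders $1,\dots,n-1$ vanish at $(x;u)$, the derivative of order $n$ is $\limsup_{t\downarrow0}n!\,t^{-n}(f(x+tu)-f(x))$. Its nonnegativity is necessary for pseudoconvexity when $n\ge2$; the case $n=3$ appears in [6, Corollary 3.1]. All these conditions together remain insufficient, even in the absence of stationary points.

**Corollary 3.1.** *Let $\dim\mathbf E\ge2$. On every nonempty algebraically open convex set $X\subset\mathbf E$ there is a radially continuous function without stationary points which satisfies $(C_1)$ everywhere, is neither quasiconvex nor pseudoconvex, and has the property*
$$f'_+(x;u)=0\quad\text{implies}\quad\limsup_{t\downarrow0}t^{-n}\big(f(x+tu)-f(x)\big)\ge0\ \text{ for all }n\in\mathbb N .$$

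*Proof.* Take the function of Theorem 3.1 for $\omega(t)=e^{-1/t}$. Compose it with an affine surjection $\mathbf E\to\mathbb R^2$ under which the image of $X$ contains the closed unit disc. Such a map exists because the image of $X$ under any linear surjection onto $\mathbb R^2$ is open. □

## 4. Final remarks

**Remark 4.1.** Dimension two is the smallest possible. On the line, $(C_1)$ and $f'_+(x;u)=0$ with $u\ne0$ imply that $x$ is stationary. There, restricting $(C_8)$ to stationary points changes nothing.

**Remark 4.2.** The error in Theorem 3.1(iii) may tend to zero as fast as we like, but it cannot be removed. Suppose that $f$ is radially continuous and satisfies $(C_1)$, and that $f'_+(x;u)=0$ implies $f(x+tu)\ge f(x)$ for arbitrarily small $t>0$. Then $f$ is pseudoconvex. Indeed, at each of the two points $x$ selected in the proof of Theorem 2.1, the derivative along the segment is zero while the values beyond $x$ are strictly smaller than $f(x)$, which the hypothesis forbids.

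**Remark 4.3.** The gauge enters Theorem 2.1 only through Lemma 2.2. The theorem therefore also holds for radially continuous functions whose restrictions to planes are u.s.c. Consequently, when $\omega(t)=o(t^2)$, no function with the properties of Theorem 3.1 can be jointly continuous, nor radially $\omega_0$-continuous for any gauge $\omega_0$.

Our construction relies on the upper limit in the definition of $f''_+$. We do not know whether Theorem 2.1 holds for all radially continuous functions when $(C_7)$ is strengthened by taking the lower limit in the second-order derivative.
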